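# On the work of updating the Lagrange functions of quadratic interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Some algorithms for minimization without derivatives interpolate a function of $n$ variables by a quadratic at $m=\frac12(n+1)(n+2)$ points, and move one point per iteration. Their decisions depend on the values of all $m$ Lagrange functions at a trial point, and the usual implementation requires work per iteration and storage of magnitude $n^4$. We prove that, in exact arithmetic, fast matrix multiplication allows both to be reduced to $\mathcal O(n^{3.63})$, the work being an expected average over the iterations. The models and Lagrange values are unchanged, and the points need only give nonsingular interpolation equations. For almost all positions of the points, at least $mn$ operations are needed to obtain all the Lagrange values. If it is acceptable to find, with high probability, a weighted Lagrange value that is within a factor $\mathcal O(n\log^2 n)$ of the largest, then the average work can be reduced to $\mathcal O(n^{3.06})$, with $\mathcal O(n^4)$ storage. Sparse models are also considered. The results are asymptotic, and rounding errors are not analysed.

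## 1. Introduction

Let $x_1,\dots,x_m$ be points of $\mathcal R^n$ such that the equations

$$Q(x_i)=F(x_i),\qquad i=1,2,\dots,m, \tag{1.1}$$

define a unique quadratic model $Q$ of an objective function $F$. The Lagrange functions are the quadratics $\ell_j$ that satisfy $\ell_j(x_i)=\delta_{ij}$. Powell (2001) shows how they can control a trust region algorithm. When $F(y)$ has been calculated at a trial point $y$, the numbers

$$\ell_1(y),\ \ell_2(y),\ \dots,\ \ell_m(y) \tag{1.2}$$

decide which point is to be replaced by $y$, because the replacement of $x_j$ multiplies the determinant of the system (1.1) by $\ell_j(y)$. They also revise the estimate of the third derivative parameter $M$ in his error bound

$$|Q(y)-F(y)|\le \tfrac16 M\sum_{j=1}^m|\ell_j(y)|\,\|y-x_j\|^3 . \tag{1.3}$$

Further, the adequacy of the model near the best point $z$ is judged from estimates of

$$\theta_j=\max\{|\ell_j(x)|:\|x-z\|\le\Delta\},\qquad j=1,2,\dots,m, \tag{1.4}$$

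where $\Delta$ is a trust region radius.

The cost of these techniques confines them to small $n$. The Lagrange functions have $m^2\approx\frac14n^4$ coefficients, and usually they all change when a point is moved. Powell remarks that $\mathcal O(n^4)$ work per iteration is therefore optimal if the coefficients are stored. We ask whether it is optimal without that proviso.

Postponing the changes to the coefficients does not answer the question. The calculation of the numbers (1.2) is itself the multiplication of a dense $m\times m$ matrix by a vector, which for a general matrix takes $m^2$ operations whatever preparation is allowed. Moreover, the trial points cannot be treated in batches, because each one depends on the outcome of the previous iteration.

Nevertheless, the answer is negative. Our main result, Theorem 1 of Section 4, is that the numbers (1.2), the model, and any chosen Lagrange function can be obtained exactly in $\mathcal O(n^{3.63})$ operations per iteration on average, using $\mathcal O(n^{3.63})$ storage. The same work provides estimates of all the numbers (1.4) to within a factor $\mathcal O(\sqrt n)$, with high probability. The two ingredients of the method are given in Sections 2 and 3. Section 5 shows that the exponent cannot be less than 3. In Section 6 we find that the exponent 3.06 is achieved if the choice of the point to be replaced is relaxed, and we consider sparse models.

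Throughout, each exact arithmetic operation, comparison or random number has unit cost. The gap between the exponents 3 and 3.63 is not closed, and no claim is made that the methods are competitive in floating point arithmetic at practical values of $n$.

The $\mathcal O(n^4)$ procedure is employed by UOBYQA (Powell, 2002). The established way of avoiding its cost is to interpolate fewer function values and to take up the remaining freedom by a least change condition (Powell, 2004, 2006), but then the bound (1.3) is lost. These methods are surveyed by Larson, Menickelly and Wild (2019). The recent complexity theory of Chaudhry, Scheinberg and Sun (2026) bounds their number of function values, which is a different question from ours.

Our tools come from computer algebra and data structures. Nüsken and Ziegler (2004) evaluate multivariate polynomials by rectangular matrix multiplication. The representation of an inverse matrix by block Krylov sequences is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard (2006, 2007), and Section 3 is a symmetric version of their idea. Sankowski (2004) and van den Brand, Nanongkai and Saranurak (2019) update general inverse matrices in subquadratic time, but they return selected entries or rows, and not products with arbitrary vectors. Their technique is used in Section 6. The contribution of this paper is to combine these ideas so that the coefficients of the Lagrange functions need be neither stored nor read.

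## 2. Products with the interpolation matrix

Let $b(x)\in\mathcal R^m$ be the vector of monomials of degree at most two, let $B$ be the matrix with rows $b(x_i)^T$, and let $H=B^{-T}$. The $j$-th row of $H$ contains the coefficients of $\ell_j$. Thus $Hb(y)$ has the components (1.2), and $H^Tf$ is the vector of coefficients of the interpolant to the data $f\in\mathcal R^m$. Our task is to form products with $H$ and $H^T$.

We require the following bounds on the number of operations for multiplying a $p\times p$ matrix by a $p\times q$ matrix. They are rounded up from the results of Le Gall and Urrutia (2018):

$$
\begin{array}{ll}
\mathcal O(p^{2.001})\ \text{ if } q\le p^{0.3}, \qquad & \mathcal O(p^{2.058})\ \text{ if } q=\lceil p^{0.529}\rceil,\\[2pt]
\mathcal O(p^{2.373})\ \text{ if } q=p, & \mathcal O(p^{3.252})\ \text{ if } q=p^2 .
\end{array} \tag{2.1}
$$

The bounds remain valid when the three dimensions of the product are permuted. They are achieved by recursive bilinear algorithms, whose storage is proportional to the size of the matrices if the recursive calls are made one at a time. Further, recursive block elimination inverts a $p\times p$ positive semi-definite matrix, or finds a zero pivot if it is singular, in $\mathcal O(p^{2.373})$ operations. The identity $C^{-1}=(C^TC)^{-1}C^T$ extends this bound to any nonsingular matrix. These standard techniques are described by Bürgisser, Clausen and Shokrollahi (1997).

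**Lemma 1:** The product of $B$ or $B^T$ with any vector can be calculated from the points $x_i$ in $\mathcal O(n^{3.252})$ operations, using $\mathcal O(n^3)$ storage.

**Proof:** Let $X$ be the $m\times(n+1)$ matrix with rows $(1,x_i^T)$. We identify a vector of coefficients $\mu$ with the upper triangular matrix $G$ that satisfies $\mu^Tb(x)=(1,x^T)\,G\,(1,x^T)^T$. Then $(B\mu)_i$ is the scalar product of the $i$-th rows of $XG$ and $X$. Under the same identification, $B^Tr$ is the upper triangle of $X^T\operatorname{diag}(r)X$. Each calculation takes $\mathcal O(n^3)$ operations apart from one matrix product, whose dimensions are $m$, $n+1$ and $n+1$. The last bound of (2.1) completes the proof. □

## 3. A compact form of an inverse matrix

The conjugate gradient method could solve a system with matrix $B^TB$ by $\mathcal O(m)$ applications of Lemma 1, which is far too many. We are going to reduce that number to $\mathcal O(k)$, at the price of storing about $m^2/k$ numbers that are independent of the right hand side.

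**Lemma 2:** Let $k$ and $s$ be integers with $2\le k\le s^{0.3}$. Let $A$ be a symmetric positive definite matrix of order $N=ks$ that can be multiplied by a vector in $T\ge N$ operations, and let $V$ be an $N\times s$ matrix. There is a procedure that takes $\mathcal O(NT+k^2s^{2.373})$ operations and decides whether the square matrix

$$\big(\,V\ \ AV\ \ \cdots\ \ A^{k-1}V\,\big) \tag{3.1}$$

is nonsingular. If it is, the procedure provides $\mathcal O(Ns)$ numbers from which $A^{-1}r$ can be calculated, for any $r\in\mathcal R^N$, in $\mathcal O(kT+ks^{2.001})$ operations. Both calculations use $\mathcal O(Ns)$ storage, in addition to the storage for one product with $A$.

**Proof:** We apply the block Lanczos method in the scalar product defined by $A$. Starting with $U_{-1}=0$ and $U_0=V$, we set

$$U_{i+1}=AU_i-U_i\alpha_i-U_{i-1}\beta_i,\qquad i=0,1,\dots,k-1, \tag{3.2}$$

where the $s\times s$ matrices are

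$$D_i=U_i^TAU_i,\qquad \alpha_i=D_i^{-1}(AU_i)^T(AU_i),\qquad \beta_i=D_{i-1}^{-1}D_i , \tag{3.3}$$

except that $\beta_0=0$. We stop if $D_i$ is singular.

Induction gives $U_j^TAU_{i+1}=0$ for $j\le i$. Indeed, the case $j=i$ follows from the choice of $\alpha_i$, and the case $j=i-1$ follows from $(AU_{i-1})^TAU_i=D_i$. For smaller $j$, the columns of $AU_j$ are in the span of the columns of $U_0,\dots,U_{i-1}$, so all three terms vanish.

Equation (3.2) shows that $U_i=\sum_{a=0}^iA^aVC_{ia}$, where the $s\times s$ matrix polynomials $P_i(t)=\sum_at^aC_{ia}$ are generated by

$$P_{i+1}(t)=tP_i(t)-P_i(t)\alpha_i-P_{i-1}(t)\beta_i,\qquad P_{-1}=0,\quad P_0=I. \tag{3.4}$$

Because $C_{ii}=I$, the matrices $(U_0\ \cdots\ U_i)$ and $(V\ \cdots\ A^iV)$ have the same rank. Therefore $D_0,\dots,D_{k-1}$ are all nonsingular if and only if the matrix (3.1) is nonsingular, which we now assume.

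The square matrix $U=(U_0\ \cdots\ U_{k-1})$ satisfies $U^TAU=\operatorname{diag}(D_0,\dots,D_{k-1})$. Hence we have

$$A^{-1}=\sum_{i=0}^{k-1}U_iD_i^{-1}U_i^T=\sum_{a=0}^{k-1}\sum_{c=0}^{k-1}A^aVK_{ac}V^TA^c, \tag{3.5}$$

where $K_{ac}$ is the coefficient of $t^au^c$ in

$$K(t,u)=\sum_{i=0}^{k-1}P_i(t)D_i^{-1}P_i(u)^T .$$

These coefficients comprise $N^2$ numbers. They are compressed by the Christoffel–Darboux identity, which we verify. Let

$$\Gamma_i=P_{i+1}(t)D_i^{-1}P_i(u)^T-P_i(t)D_i^{-1}P_{i+1}(u)^T,\qquad \Gamma_{-1}=0 .$$

The matrix $\alpha_iD_i^{-1}$ is symmetric, and $\beta_iD_i^{-1}=D_{i-1}^{-1}$ holds for $i\ge1$. Therefore equation (3.4) implies

$$(t-u)\,P_i(t)D_i^{-1}P_i(u)^T=\Gamma_i-\Gamma_{i-1}.$$

Summation over $i$ gives

$$(t-u)K(t,u)=P_k(t)D_{k-1}^{-1}P_{k-1}(u)^T-P_{k-1}(t)D_{k-1}^{-1}P_k(u)^T. \tag{3.6}$$

Let $\phi_1,\dots,\phi_k$ and $\psi_1,\dots,\psi_k$ be the scalar Lagrange polynomials of degree $k-1$ for the nodes $1,\dots,k$ and $-1,\dots,-k$, respectively. The degree of $K$ is less than $k$ in each variable, so $K(t,u)=\sum_{p,q}\phi_p(t)\psi_q(u)K(p,-q)$. Thus equation (3.5) becomes

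$$A^{-1}=\sum_{p=1}^k\sum_{q=1}^k\phi_p(A)\,V\,K(p,-q)\,V^T\psi_q(A). \tag{3.7}$$

We store $V$, $D_{k-1}^{-1}$, the coefficients of the scalar polynomials, and the values of $P_{k-1}$ and $P_k$ at the $2k$ nodes. These are $\mathcal O(Ns)$ numbers. Each of the $k$ steps of (3.2)–(3.4) requires $s$ products of $A$ with vectors, one inversion of order $s$, and $\mathcal O(k)$ products of $s\times s$ matrices, the recurrence (3.4) being applied only at the nodes. Only three consecutive blocks $U_i$ are needed at any time. Thus the preparation has the stated cost.

Given $r$, we apply formula (3.7) in three stages. Firstly, we calculate $r,Ar,\dots,A^{k-1}r$, multiply the resultant $N\times k$ matrix by $V^T$, and take linear combinations of the columns to obtain

$$\eta_q=V^T\psi_q(A)\,r,\qquad q=1,\dots,k.$$

Secondly, we form $\eta_q'=D_{k-1}^{-1}P_{k-1}(-q)^T\eta_q$ and $\eta_q''=D_{k-1}^{-1}P_k(-q)^T\eta_q$. By equation (3.6), the vectors $\xi_p=\sum_qK(p,-q)\eta_q$ are then

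$$\xi_p=P_k(p)\sum_{q=1}^k\frac{\eta'_q}{p+q}\;-\;P_{k-1}(p)\sum_{q=1}^k\frac{\eta''_q}{p+q},\qquad p=1,\dots,k .$$

This stage takes $\mathcal O(ks^2+k^2s)$ operations.

Thirdly, we write $\sum_p\phi_p(t)\xi_p=\sum_{a=0}^{k-1}t^ac_a$, multiply $V$ by the $s\times k$ matrix with columns $c_a$, and calculate $A^{-1}r=\sum_aA^aVc_a$ by Horner's rule.

Altogether there are $2k-2$ products with $A$. Each of the two products that involve $V$ splits into $k$ products with dimensions $s$, $s$ and $k$, so it takes $\mathcal O(ks^{2.001})$ operations by (2.1). The remaining work is $\mathcal O(ks^2)$. □

We cannot simply pick $A=B^TB$, because an eigenvalue of multiplicity greater than $s$ would make the matrix (3.1) singular for every $V$. Weighting the equations removes this difficulty.

**Lemma 3:** Let $\tilde B$ be any nonsingular matrix of order $N=ks$, and let $A=\tilde B^TW\tilde B$, where $W$ is diagonal. Let the diagonal elements of $W$ and all the elements of $V$ be drawn independently and uniformly from $\{1,2,\dots,2Nk\}$. Then the matrix (3.1) is nonsingular with probability at least $\frac12$.

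**Proof:** The determinant of (3.1) is a polynomial of degree at most $Nk$ in the elements of $W$ and $V$. By the lemma of Schwartz (1980), a nonzero polynomial of degree $d$ vanishes with probability at most $d/R$ when its variables are drawn independently and uniformly from a set of $R$ numbers. Therefore it is sufficient to find one real choice of $W$ and $V$ that gives nonsingularity.

We write $A=\sum_iW_{ii}b_ib_i^T$, where $b_i^T$ are the rows of $\tilde B$. Suppose that the sum of the first $i<N$ terms has $i$ distinct positive eigenvalues. Adding the next term with a positive weight increases the rank by one. If that weight is small enough, then by continuity the old positive eigenvalues remain distinct, and they exceed the new one. Thus $W$ can be chosen so that $A$ has $N$ distinct eigenvalues.

We divide its eigenvectors into $s$ groups of $k$, and let each column of $V$ be the sum of one group. In the basis of eigenvectors, after reordering the columns, the matrix (3.1) is block diagonal with nonsingular Vandermonde blocks. □

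## 4. An iteration that takes fewer than $n^4$ operations

When $x_j$ is replaced by $y$, where $\ell_j(y)\ne0$, the updating formulae of Powell (2001) state that $H$ becomes

$$\hat H=(I-v\,e_j^T)\,H,\qquad v=\big(Hb(y)-e_j\big)/\ell_j(y), \tag{4.1}$$

where $e_j$ is the $j$-th coordinate vector. We retain the pair $(v,j)$ instead of performing the multiplication, as in the product form of the simplex method (Dantzig and Orchard-Hays, 1954).

A *request* is either a product of $H$ or $H^T$ with a given vector, or a replacement of one point that preserves nonsingularity. Each request may depend on the answers to the earlier ones.

**Theorem 1:** Let the initial points be in any positions that make the system (1.1) nonsingular. There is a randomized procedure that, in exact arithmetic, answers any sequence of $R$ requests exactly. It uses $\mathcal O(n^{3.628})$ storage, and its expected total number of operations is

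$$\mathcal O\big(n^{5.252}+R\,n^{3.628}\big). \tag{4.2}$$

The first term of (4.2) is of smaller order than $m\,n^{3.628}$, so it may be charged to the $m$ function values of the initial model.

**Proof:** We pick $k=\lceil n^{0.374}\rceil$ and $s=\lceil m/k\rceil$. Then $s$ is of magnitude $n^{1.626}$, so the condition $2\le k\le s^{0.3}$ holds for all sufficiently large $n$, which we may assume.

The calculation is divided into phases, each of which ends after $s$ replacements. Let $B_0$ be the interpolation matrix at the start of a phase. We keep a copy of its points, and we let $\tilde B=\operatorname{diag}(B_0,I)$ have order $N=ks$. We draw $W$ and $V$ as in Lemma 3, and apply the procedure of Lemma 2 to $A=\tilde B^TW\tilde B$, repeating with new random numbers if the matrix (3.1) is singular. The expected number of attempts is at most two. Lemma 1 gives $T=\mathcal O(n^{3.252})$, so each attempt takes

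$$\mathcal O(NT+k^2s^{2.373})=\mathcal O(n^{5.252}) \tag{4.3}$$

operations.

The identities $\tilde B^{-1}=A^{-1}\tilde B^TW$ and $\tilde B^{-T}=W\tilde BA^{-1}$ now allow a product with $H_0=B_0^{-T}$ or with $H_0^T$ to be formed in

$$\mathcal O(kT+ks^{2.001})=\mathcal O(n^{3.628}) \tag{4.4}$$

operations. During the phase, $H$ is $H_0$ multiplied on the left by at most $s$ factors of the form $I-ve_j^T$. The application of these factors, or of their transposes, to a vector takes $\mathcal O(sm)=\mathcal O(n^{3.626})$ operations. A replacement requires one product with $H$ to find $v$. Therefore every request has the cost (4.4).

There are at most $1+R/s$ phases, and expression (4.3) divided by $s$ is $\mathcal O(n^{3.626})$, which proves the bound (4.2). The storage is $\mathcal O(Ns+n^3)$. □

We now collect the quantities that are mentioned in Section 1.

**Corollary 1:** Let $c>0$ be any constant. Under the conditions of Theorem 1, and apart from the first term of (4.2), the following tasks can be done on every iteration with an expected average of $\mathcal O(n^{3.63})$ operations.

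(a) Calculate all the numbers (1.2), and the sum in the bound (1.3), at a trial point $y$.

(b) Replace $x_j$ by $y$, for any $j$ with $\ell_j(y)\neq0$, and calculate the coefficients of the new model and of any chosen Lagrange function.

(c) Given $z$ and $\Delta>0$, calculate numbers $\hat\theta_j$ that, with probability at least $1-n^{-c}$, satisfy

$$\theta_j\le\hat\theta_j\le4\sqrt{12n+6}\ \theta_j,\qquad j=1,2,\dots,m.$$

**Proof:** Tasks (a) and (b) require a bounded number of requests, and $\mathcal O(mn)$ operations for the distances in (1.3).

For task (c), let $J$ be the linear map that takes the coefficients of a quadratic $\ell$ to the vector whose components are those of $\ell(z)$, $\Delta\nabla\ell(z)$ and $\frac12\Delta^2\nabla^2\ell$. Let $\nu_j$ be the Euclidean norm of this vector when $\ell=\ell_j$. The Cauchy–Schwarz inequality gives $\theta_j\le\sqrt3\,\nu_j$.

Conversely, by considering $\ell_j(z)$ and $\ell_j(z\pm d)$ for $\|d\|=\Delta$, we find

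$$|\ell_j(z)|\le\theta_j,\qquad \Delta\|\nabla\ell_j(z)\|\le\theta_j,\qquad \tfrac12\Delta^2\|\nabla^2\ell_j\|_2\le2\theta_j .$$

These bounds imply $\nu_j\le\sqrt{4n+2}\ \theta_j$.

If $g$ has independent standard normal components, then $J^Tg$ is formed in $\mathcal O(n^2)$ operations, and the $j$-th component of $HJ^Tg$ is normal with mean zero and variance $\nu_j^2$. Let $\hat\nu_j$ be its root mean square over $\mathcal O(\log n)$ independent choices of $g$. The exponential tail bounds of the chi-squared distribution give $\frac12\nu_j\le\hat\nu_j\le2\nu_j$ for all $j$, with the required probability. We set $\hat\theta_j=2\sqrt3\,\hat\nu_j$. The total number of requests per iteration is $\mathcal O(\log n)$. □

In particular, any rule that drops the point maximizing a distance-weighted value of $|\ell_j(y)|$ is reproduced exactly, and so is the estimate of $M$.

## 5. A lower bound

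The saving in Theorem 1 is possible because the $m^2$ elements of $H$ depend on only $mn$ parameters. These parameters also limit the saving, by a classical argument that is due to Motzkin (see Bürgisser, Clausen and Shokrollahi, 1997).

We consider programs that are finite sequences of additions, subtractions, multiplications and divisions. Each operand is a component of $y$, an earlier result, or a real constant. The program and its constants may depend on the interpolation points in any way, so unlimited preparation is allowed.

**Theorem 2:** For almost every choice of $x_1,\dots,x_m$, each program of this kind that calculates the functions (1.2) has at least $mn$ operations.

**Proof:** For almost every choice, the $mn$ components of the points are algebraically independent over the rationals. Let the program have $L$ operations. An operation on two constants can be replaced by a single constant, so we assume that at most $L$ constants occur. Let $\mathcal K$ be the field that they generate over the rationals.

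Each $\ell_j(y)$ is a rational function of $y$ with coefficients in $\mathcal K$. It is also a quadratic polynomial, so interpolation at suitable points with rational components shows that its coefficients as a polynomial are in $\mathcal K$. Thus the elements of $H$ are in $\mathcal K$, and so are those of $B=H^{-T}$. The latter include all the components of the points. Hence the transcendence degree of $\mathcal K$ is at least $mn$, while it is at most $L$. □

## 6. Approximate choices and sparsity

We now let the models be spanned by any $m\ge3$ monomials of degree at most two, including all those of degree at most one. Thus a known sparsity pattern of $\nabla^2F$ may be imposed, as in Section 5 of Powell (2001).

Suppose that we do not need all the numbers (1.2), but only the index of one that is fairly large after multiplication by the weights

$$w_j=\big(\|x_j-z\|^2+\Delta^2\big)^{3/2},\qquad j=1,2,\dots,m. \tag{6.1}$$

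Then the structure of $B$ is unnecessary. One difficulty is that all the weights may change on every iteration. Another is that the usual random sampling methods require new products with $H$. Both are overcome by preparing the random products in advance, in a form that does not depend on $z$ or $\Delta$. We write $L=1+\log m$.

**Theorem 3:** Let $c>0$ be any constant, and let the interpolation equations remain nonsingular. In exact arithmetic, after $\mathcal O(m^{2.373})$ preliminary operations and with $\mathcal O(m^2)$ storage, any sequence of the following tasks can be done with an average of $\mathcal O(m^{1.53})$ operations per task.

(a) Replace one point and its function value, and calculate the coefficients of the new model.

(b) Calculate the coefficients of a chosen Lagrange function.

(c) Given $z$, $\Delta>0$, and the values of a linear functional $\lambda$ on the monomials, find an index $j$ that, with probability at least $1-m^{-c}$, satisfies

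$$w_j\,|\lambda(\ell_j)|\ \ge\ \frac{\max_i w_i\,|\lambda(\ell_i)|}{64\,L^2\sqrt m}\,. \tag{6.2}$$

For full quadratic models the work is $\mathcal O(n^{3.06})$. The choice $\lambda(\ell)=\ell(y)$ selects a point to be replaced by $y$.

**Proof:** We use phases of $t=\lceil m^{0.529}\rceil$ tasks. At the start of a phase, the points are $x_i^0$, and the coefficients of their Lagrange functions $\ell_i^0$, which are the columns of $B_0^{-1}$, are available explicitly.

The treatment of tasks (a) and (b) follows van den Brand, Nanongkai and Saranurak (2019). Let $\mathcal J$ be the set of indices of the points that have been replaced during the phase. We maintain the matrix $C$ with elements $C_{ji}=\ell_i^0(x_j)$, $i,j\in\mathcal J$. A replacement alters or adds one row and adds at most one column, which takes $\mathcal O(tm)$ operations. The matrix is nonsingular, because a null vector would give a nonzero model that vanishes at all the current points.

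Let data $f\in\mathcal R^m$ be given, together with a model $p^0$ that satisfies $p^0(x_i)=f_i$ for $i\notin\mathcal J$. The interpolant to $f$ at the current points is

$$p^0+\sum_{i\in\mathcal J}\gamma_i\ell_i^0,\qquad\text{where}\quad (C\gamma)_j=f_j-p^0(x_j),\quad j\in\mathcal J. \tag{6.3}$$

It is found in $\mathcal O(tm+t^{2.373})=\mathcal O(tm)$ operations. We let $p^0$ be the previous model in task (a), and we take $p^0=\ell_j^0$ in task (b).

At the end of the phase, we apply (6.3) to all the Lagrange functions together, in the form

$$B^{-1}=B_0^{-1}+YC^{-1}\big(I_{\mathcal J}-B_{\mathcal J}B_0^{-1}\big).$$

Here $Y$ contains the columns of $B_0^{-1}$ with indices in $\mathcal J$, while $I_{\mathcal J}$ and $B_{\mathcal J}$ contain the corresponding rows of $I$ and $B$. By (2.1) the work is $\mathcal O(m^{2.058})$, which is $\mathcal O(m^{1.529})$ per task.

Task (c) is done by independent trials. They employ the subsampling and binary digit tests of data stream algorithms (Indyk and Woodruff, 2005; Cormode and Muthukrishnan, 2005). A trial has a rate $\rho\in(0,1)$. It uses a standard normal vector $(g_0,g)\in\mathcal R^{n+1}$, and independent numbers $\sigma_i$ that are $0$, $1$ or $-1$ with probabilities $1-\rho$, $\frac12\rho$ and $\frac12\rho$. We define

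$$\zeta_i=\big(g^T(x_i-z)+g_0\Delta\big)^3\,\lambda(\ell_i),\qquad i=1,2,\dots,m. \tag{6.4}$$

For each of the at most $2L$ positions of a binary digit of an index, we form two sums of the terms $\sigma_i\zeta_i$. One is over the indices whose digit is 0, and the other is over those whose digit is 1. The sum of larger modulus gives that digit of a candidate index.

Each sum is the value of $\lambda$ at the interpolant to the data

$$f_i=\sigma_i'\,\big(g^Tx_i+g_0\Delta-g^Tz\big)^3,$$

where $\sigma_i'$ is $\sigma_i$ or zero according to the digit of $i$. By the binomial theorem, a suitable $p^0$ for formula (6.3) is a linear combination of the four models

$$\sum_{i=1}^m\sigma_i'\,(g^Tx_i^0)^a\,\ell_i^0,\qquad a=0,1,2,3, \tag{6.5}$$

which do not depend on $z$, $\Delta$ or $\lambda$.

We will find that $\mathcal O(L^4)$ trials per task suffice. Therefore we draw all their random numbers at the start of the phase, and we calculate all the scalar products $g^Tx_i^0$ and all the models (6.5) by matrix multiplication, in $\mathcal O(L^5m^{2.058})$ operations. Each candidate in $[1,m]$ is assessed exactly by means of task (b), and the best one is returned. Thus the average work of task (c) is $\mathcal O(L^5m^{1.529})$. The random numbers of a trial are used only once, so they are independent of the current points and of $z$, $\Delta$ and $\lambda$.

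It remains to bound the probability of success. We assume $\lambda\neq0$, and we let $i_*$ attain the maximum in (6.2). The numbers

$$\chi_i=\big(g^T(x_i-z)+g_0\Delta\big)/w_i^{1/3}$$

are standard normal, and $\zeta_i=\chi_i^3w_i\lambda(\ell_i)$. The event $|\chi_{i_*}|\ge\frac12$ has probability greater than $0.6$, while the event $\max_i|\chi_i|>2\sqrt L$ has probability at most $2me^{-2L}<0.1$. Hence, with probability at least $\frac12$, the first event occurs and the second does not. We fix such a vector $(g_0,g)$. Then every index with $|\zeta_j|\ge\|\zeta\|/\sqrt{mL}$ satisfies (6.2).

Because $\sum_{q=1}^m1/q\le L$, there is an integer $q\le m$ such that the $q$-th largest of the numbers $|\zeta_i|$, say $\eta$, has the property

$$\eta^2\ge\|\zeta\|^2/(qL). \tag{6.6}$$

Thus each of the $q$ leading indices satisfies (6.2). Suppose that the rate is in the range

$$\frac1{128\,qL^2}\le\rho\le\frac1{64\,qL^2}\,. \tag{6.7}$$

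Exactly one of the leading indices has $\sigma_i\neq0$ with probability at least $q\rho(1-q\rho)\ge1/(256L^2)$. Independently, by Markov's inequality, the other indices satisfy

$$\sum\sigma_i^2\zeta_i^2\le2\rho\|\zeta\|^2\le\eta^2/(32L)$$

with probability at least $\frac12$.

When both events occur, we apply Hoeffding's inequality to the random signs. It shows that the contribution of the other indices to any one sum has modulus less than $\frac12\eta$, except with probability $2e^{-4L}$. There are at most $4L$ sums, so this bound holds for all of them with probability at least $\frac12$. Then every digit of the sampled leading index is identified correctly.

It follows that a trial whose rate satisfies (6.7) succeeds with probability at least $1/(2048L^2)$. Such a rate is among the first $\mathcal O(L)$ negative powers of two. Therefore $\mathcal O(L^3)$ trials for each of these powers give the required probability. □

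We return finally to the exact calculation of all the Lagrange values. For sparse models, the possibility of improving on $m^2$ operations depends on the amount of sparsity.

**Corollary 2:** If $m=\mathcal O(n)$, then, for almost all positions of the points, every program of the kind in Theorem 2 needs at least a constant multiple of $m^2$ operations. If $m\ge n^{1.4}$, then, for any sparsity pattern and any nonsingular positions of the points, the requests of Theorem 1 can be answered in exact arithmetic with an expected average of $\mathcal O(m^2n^{-0.01})$ operations, apart from the preparation of the first phase.

**Proof:** The proof of Theorem 2 remains valid, because the linear monomials are present. This gives the first assertion.

For the second, we divide $X$ in Lemma 1 into square blocks, which gives $T=\mathcal O(mn^{1.373})=\mathcal O(m^2n^{-0.027})$. We repeat the proof of Theorem 1 with $k=\lceil n^{0.015}\rceil$. The average work per request is $\mathcal O(kT+ks^{2.001}+k^2s^{1.373})$. Because $s=\lceil m/k\rceil$ and $n^{1.4}\le m=\mathcal O(n^2)$, each term is $\mathcal O(m^2n^{-0.01})$. □

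Thus the explicit updating of Lagrange functions has the optimal order of work when the number of parameters is proportional to $n$, but not when it is at least $n^{1.4}$.
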